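\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\E}{\mathbb{E}}

\title{SPARSE ERROR CORRECTION IN SYSTEM IDENTIFICATION WITH ARBITRARY INPUTS: RANDOM OUTLIERS AND A LINEAR NUMBER OF SAMPLES}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the identification of $m$ parameters from $n$ linear observations, of which $k$ are outliers. The locations and scales of the outliers are arbitrary, but their values have a Gaussian component. We show that efficient correction then needs no assumption on the regressor matrix beyond general position. A polynomial-time decoder recovers the parameters exactly from $n=O(m+k)$ observations, however correlated or ill-conditioned the input is. Thus every real maximum distance separable code of small constant rate can be decoded efficiently from a constant fraction of such errors. For i.i.d.\ Gaussian outliers, any fraction below $1$ can be corrected with $n=O(m)$, whereas $\ell_1$ minimization can require order $m\log m$ observations. With observation noise, and for every matrix, the decoder recovers all but $O(m+k)$ of the outputs to within a constant multiple of the noise level.
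\end{abstract}

\section{Introduction}
A finite impulse response system with parameters $\x\in R^m$, driven by an input $h_{-m+2},\dots,h_n$, has output $H\x$. Here $H$ is the $n\times m$ matrix with $H_{ij}=h_{i-m+j}$, which is Toeplitz up to the order of its columns. The recorded output is
\begin{equation}\label{model}
\y=H\x+\e+\w,
\end{equation}
where $\e$ is an outlier vector supported on an unknown set $K$ of size $k$, and $\w$ is observation noise. The standard decoder is
\begin{equation}\label{lad}
\min_{\x'}\ \|\y-H\x'\|_1 .
\end{equation}

If $H$ has i.i.d.\ Gaussian entries, (\ref{lad}) corrects a constant fraction of arbitrary outliers from $n=O(m)$ observations \cite{CT,DMT}. Xu, Bai and Cho \cite{XBC,XBC2} asked whether error correction survives the correlations of a Toeplitz matrix. They proved that it does for a white Gaussian input, with $m$ fixed and $n\to\infty$. Their correctable fraction decreases with $m$ when all outlier vectors must be corrected at once, and can approach $1$ for a single outlier vector. Later guarantees for many outliers also restrict the regressors, through Gaussianity, a well-spread column space or excitation conditions \cite{BJKK,DNS,KL}.

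An experimenter often cannot choose the input, so one would like a guarantee for every $H$. Finding the fewest outliers that explain the data is NP-hard in general \cite{AK}. The closest positive results that we know place the outliers at random locations and let their values be arbitrary. Diakonikolas, Park and Tzamos \cite{DPT} rescale the rows and apply (\ref{lad}), with a sample size that is polynomial and superlinear in $m$. Chen, Koehler, Moitra and Yau \cite{CKMY} treat noisy prediction with arbitrary regressors. The best general $\ell_1$ sampling bounds of this kind use order $m\log m$ rows \cite{Tal,CP}, and Section \ref{sec:compare} shows that (\ref{lad}) can need that many.

We show that $O(m+k)$ observations suffice for every matrix in general position when the \emph{values} of the outliers are partly random. Our model is
\begin{equation}\label{outliers}
e_i=\mu_i+\sigma_i g_i\quad(i\in K),\qquad
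k_e=\sum_{i\in K}\Bigl(1+\frac{\mu_i^2}{\sigma_i^2}\Bigr),
\end{equation}
where the $g_i$ are i.i.d.\ $N(0,1)$. The quantities $H,\x,\w,K,\mu_i$ and $\sigma_i>0$ are fixed before the $g_i$ are drawn, and may depend on each other in any way. The decoder knows only bounds on $k_e$ and on the range of the $\sigma_i$. Two cases are of particular interest.
\begin{itemize}
\item Centered Gaussian outliers with arbitrary variances have $k_e=k$. These include the outliers simulated in \cite{XBC}. Conditioning on the variances also covers Laplace, Student and Cauchy outliers.
\item Let an adversary who knows $H$ choose $k$ outliers, and let each be multiplied by $1+\rho g_i$. Then $k_e=(1+\rho^{-2})k$. This is a smoothed analysis in the sense of \cite{ST}.
\end{itemize}
The model does not include the worst-case outlier values allowed in \cite{XBC,DPT}. In exchange, neither the matrix nor the outlier locations need to be random. Over a finite field, by contrast, decoding an arbitrary linear code of constant rate from random errors is believed to be hard \cite{BKW}.

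Our decoder combines recursive least squares with randomized tests of the residuals. Discounting information along a single regressor is known as directional forgetting \cite{Kul}. Randomizing decisions so that data can be reused is an idea from adaptive data analysis \cite{DFH}. The new step is to use the forgetting to pay for the outliers that pass a test by chance.

Section \ref{sec:exact} describes the decoder and proves exact recovery. Section \ref{sec:noise} treats observation noise and large fractions of outliers. Section \ref{sec:compare} compares the decoder with (\ref{lad}) and concludes. The letters $c,C,C_0,\dots$ denote positive absolute constants, and $c,C$ may change from line to line. Running times count arithmetic operations and biased coin tosses.

\section{With Outliers Alone}\label{sec:exact}
We say that $H$ is in \emph{general position} if every $m$ of its rows are linearly independent.

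\begin{theorem}\label{thm:main}
There is an absolute constant $c>0$ with the following property. Let $H$ be any $n\times m$ matrix in general position. Let $\y=H\x+\e$, where $\e$ follows (\ref{outliers}) with $\sigma_{\min}\le\sigma_i\le\sigma_{\max}$. If $m\le cn$ and $k_e\le cn$, then a randomized algorithm, given $H,\y,\sigma_{\min},\sigma_{\max}$, recovers $\x$ exactly with probability at least $1-e^{-cn/m}$. Its running time is polynomial in $n$ and $\log(\sigma_{\max}/\sigma_{\min})$.
\end{theorem}

\textbf{Remark}: Exact recovery requires $n\ge m+k$, so the sample size is of optimal order when $k_e=O(k)$. A Toeplitz matrix is almost surely in general position whenever the input has a joint density. Indeed, the minor on rows $i_1<\dots<i_m$ is a nonzero polynomial in $h$. Its monomial $\prod_j h_{i_j-m+j}$ cannot cancel, because it uniquely maximizes the sum of the squared indices. Hence every input qualifies after an arbitrarily small dither.

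The strategy is to test each observation against the current prediction, in windows that shrink by a factor $\sqrt Q$ each time. An observation that passes has its least squares weight multiplied by $Q$. The difficulty is that an outlier may agree with a wrong prediction. It then passes with probability about $Q^{-1/2}$, so its expected weighted energy grows. To offset this, the decoder gives up some information before each test. This bounds the total prediction error over all tests (Lemma \ref{lem:energy}), and only a fraction $O(Q^{-1/4})$ of that error returns as outlier energy (Lemma \ref{lem:one}). The information lost in failed tests can be replaced cheaply (Lemma \ref{lem:count}). Lemma \ref{lem:decoder} combines these facts. We allow noise in all four lemmas, for later use.

\medskip\noindent\textbf{The decoder.}
It is given $H$, $\y$, $\sigma_{\max}$, and numbers $\bar k\ge\max(1,k_e)$, $\epsilon>0$ and $0<\delta<1$. Replacing $H$ by a basis of its column space, we may assume that it has rank $m$. Let $a_j^T$ be its $j$th row. For absolute constants $Q$ and $C_2$ chosen below, put
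\[
D=\lceil C_2\bar k/\delta\rceil,\qquad N=Q(6m+2D),\qquad
t_\ell=Q^{\ell-L}\,\bar k/\epsilon^2\quad(0\le\ell\le L),
\]
where $L\ge0$ is the least integer with $t_0\sigma_{\max}^2\le1$. Let $\phi(u)=1$ for $|u|\le1$, $\phi(u)=0$ for $|u|\ge2$, and
\[
\phi(u)=\frac{(4-u^2)^4}{(4-u^2)^4+(u^2-1)^4}\qquad(1\le|u|\le2).
\]
Then $\phi$ is continuously differentiable, and $\phi^{1/4}$ and $(1-\phi)^{1/4}$ are Lipschitz.

The decoder keeps an estimate $\hat\x$, a positive definite matrix $G$, a set $U$ of live rows, and a level $\ell_j$ for each row. To \emph{absorb} weights $u_j\ge0$ is to make the two updates
\[
\hat\x\leftarrow\arg\min_{\x'}\Bigl\{(\x'-\hat\x)^TG(\x'-\hat\x)+\sum_ju_j(y_j-a_j^T\x')^2\Bigr\},
\qquad G\leftarrow G+\sum_ju_ja_ja_j^T .
\]
Initially all rows are live at level $0$, $G=t_0H^TH$, and $\hat\x$ is the least squares estimate. The following steps are repeated.
\begin{enumerate}
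\item \emph{Refill.} While $\sum_{j\in U}Qt_{\ell_j}\,a_j^TG^{-1}a_j>N$, absorb the weights $u_j=Qt_{\ell_j}/N$ for $j\in U$.
\item \emph{Select.} Take the first $j\in U$ with $\ell_j<L$ and $t\,a_j^TG^{-1}a_j\le1$, where $t=Qt_{\ell_j}$. If there is none, stop.
\item \emph{Test} row $j$ for level $\ell_j+1$. First replace $G$ by $G-\frac t2a_ja_j^T$, which is positive definite by Step 2. With probability $\phi(\sqrt t\,(y_j-a_j^T\hat\x))$ the row \emph{passes}: increase $\ell_j$ by one and absorb this row alone with weight $t$. Otherwise it is \emph{rejected}: remove it from $U$ and leave $\ell_j$ unchanged. If $D$ rows have been rejected, stop.
\end{enumerate}
The output is the set $S=\{j\in U:\ell_j=L\}$.

\begin{lemma}\label{lem:count}
The number of refills is at most twice the number of rejections. If the decoder stops in Step 2, then $|S|\ge n-N-D$.
\end{lemma}
\begin{proof}
Let $G'$ be $G$ plus the terms $\frac t2a_ja_j^T$ subtracted in the tests that ended in rejection. Since a pass adds $\frac t2a_ja_j^T$ in total, we have, between steps,
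\[
G'\succeq G,\qquad G'\succeq\tfrac12\sum_jt_{\ell_j}a_ja_j^T .
\]
Thus $\Gamma=\log\det G'-\log\det G$ is nonnegative, and it starts at $0$. A pass does not increase $\Gamma$, because $a_j^TG'^{-1}a_j\le a_j^TG^{-1}a_j$. A rejection increases it by $-\log(1-\frac t2a_j^TG^{-1}a_j)\le\log2$.

A refill adds to both matrices a matrix $M\succeq0$ with $\operatorname{tr}(G^{-1}M)>1$ and $\operatorname{tr}(G'^{-1}M)\le2mQ/N\le1/3$. For $A\succeq0$ we have $\log(1+\operatorname{tr}A)\le\log\det(I+A)\le\operatorname{tr}A$. So a refill decreases $\Gamma$ by at least $\log2-\frac13>\frac12\log2$, which proves the first claim.

If the decoder stops in Step 2, every live row below level $L$ contributes more than $1$ to the sum in Step 1. There are at most $N$ such rows.
\end{proof}

In particular, there are at most $nL$ tests and $2n$ refills, so the running time is polynomial in $n$ and $L$.

A \emph{history} is a sequence of test outcomes. It determines the matrices, the levels and the next row to be tested, without reference to $\y$. Put $\dd=\e+\w$. Once the history is fixed, $\hat\x-\x$ is a linear function of $\dd$. For the $s$th test, let $j_s$ be the row, $t^{(s)}$ the weight, and $p_s(\dd)=a_{j_s}^T(\hat\x-\x)$ the prediction error. The tested residual is $r_s=d_{j_s}-p_s(\dd)$.

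\begin{lemma}\label{lem:energy}
For every history leading to an $s$th test, and every $\dd\in R^n$,
\[
\sum_{s'\le s}t^{(s')}p_{s'}(\dd)^2\le6\sum_jt_{\ell_j}d_j^2,
\]
where the levels are those just before test $s$.
\end{lemma}
\begin{proof}
Let $\Phi=(\hat\x-\x)^TG(\hat\x-\x)\ge0$. Initially $\Phi\le t_0\|\dd\|_2^2$. The subtraction in test $s'$ lowers $\Phi$ by exactly $\frac12t^{(s')}p_{s'}^2$. After an absorption, $\Phi$ equals the value at $\x$ of the minimized quadratic, less its minimum. Hence an absorption raises $\Phi$ by at most $\sum_ju_jd_j^2$.

Row $j$ has received total weight at most $2t_{\ell_j}$ from the initialization and its passes. By Lemma \ref{lem:count}, it has received at most $2D\cdot Qt_{\ell_j}/N\le t_{\ell_j}$ from refills. The claim follows from $\Phi\ge0$ just after the subtraction in test $s$.
\end{proof}

From now on $\ell_j$ denotes the final level of row $j$. Expectations are over the $g_i$ and the decoder's coins.

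\begin{lemma}\label{lem:one}
For $i\in K$, let $Y_i=\sum_{s:\,j_s=i}t^{(s)}p_s(\dd)^2$ and $\kappa_i=1+\mu_i^2/\sigma_i^2+t_Lw_i^2$. If $Q$ exceeds an absolute constant, then
\[
\E\,[t_{\ell_i}d_i^2]\le CQ^{-1/4}\,\E Y_i+CQ^2\kappa_i ,
\]
where $C$ depends on neither $Q$ nor $D$.
\end{lemma}
\begin{proof}
Let $b$ be the largest level with $t_b\sigma_i^2\le1$. For $\ell>b$, let $T_\ell$ be the event that row $i$ is tested for level $\ell$. Let $Y_{i,\ell}$ be the term of $Y_i$ from this test, taken to be $0$ outside $T_\ell$. Let $A_\ell\subseteq T_\ell$ be the event that the residual in this test is at most $2t_\ell^{-1/2}$ in absolute value. A pass requires $A_\ell$. Define
\[
F_\ell(u)=Q+t_\ell u^2,\qquad X_b=F_b(d_i),\qquad X_\ell=F_\ell(d_i)1_{A_\ell}\quad(\ell>b).
\]
Then $t_{\ell_i}d_i^2\le\sum_{\ell\ge b}X_\ell$ and $\E X_b\le Q+2\kappa_i$. Moreover,
\begin{equation}\label{past}
Q\,1_{T_\ell}\le X_{\ell-1},\qquad
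F_\ell(d_i)1_{T_\ell}\le Q^{\ell-q}X_q\quad(b\le q<\ell).
\end{equation}
We fix $\ell>b$ and estimate $\E X_\ell$.

\emph{Step 1: comparison with a wider window.}
Condition on all coordinates of $\dd$ except $d_i$. Let $\pi$ be a history that ends just before row $i$ is tested for level $\ell$. These histories form a finite partition of $T_\ell$. Let $f(u)$ be the density of $d_i$ at $u$, multiplied by $P(\pi\mid d_i=u)$. This probability is a product of factors $\phi$ and $1-\phi$ evaluated at affine functions of $u$. Hence $f^{1/4}$ is locally Lipschitz. Put $Z=f'/f$ where $f>0$, and $Z=0$ elsewhere.

Let $\mathbf 1_i$ be the $i$th coordinate vector. Lemma \ref{lem:energy}, applied to $\mathbf 1_i$, shows that the coming test has $p_s(\mathbf 1_i)^2\le6/Q\le1/4$. Its residual is therefore an affine function of $u$ with slope in $[\frac12,\frac32]$. Let $I$ and $J$ be the intervals centered at the zero of this function, with
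\[
|I|=8t_\ell^{-1/2},\qquad |J|=Q^{1/4}|I| .
\]
The event $A_\ell$ requires $d_i\in I$. For $u,u'\in J$, H\"older's inequality gives
\[
f(u)\le8f(u')+8\Bigl(\int_J|(f^{1/4})'|\Bigr)^4\le8f(u')+|J|^3\int_JfZ^4 .
\]
Also $F_\ell(u)\le Q+2t_\ell u'^2+128\sqrt Q\le2F_\ell(u')$ for large $Q$. Averaging over $u'\in J$ and integrating over $u\in I$, we get
\begin{equation}\label{sobolev}
\int_IF_\ell f\le16\,Q^{-1/4}\int_JF_\ell f+CQ^{3/4}t_\ell^{-2}\int_JF_\ell fZ^4 .
\end{equation}
If $d_i\in J$, the residual $r$ satisfies $t_\ell r^2\le36\sqrt Q$, so $F_\ell(d_i)\le2Q+2Y_{i,\ell}$. Sum (\ref{sobolev}) over $\pi$, remove the conditioning, and use (\ref{past}). This gives
\begin{equation}\label{window}
\E X_\ell\le32\,Q^{-1/4}(\E Y_{i,\ell}+\E X_{\ell-1})
+CQ^{3/4}t_\ell^{-2}\,\E[F_\ell(d_i)Z^41_{T_\ell}],
\end{equation}
where $Z$ is now evaluated at the actual history and the actual $d_i$.

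\emph{Step 2: what earlier tests reveal about $d_i$.}
Differentiating $\log f$, we have on $T_\ell$
\[
Z=-\frac{g_i}{\sigma_i}+\sum_s c_s\zeta_s,\qquad
c_s=\sqrt{t^{(s)}}\,\bigl(1_{\{j_s=i\}}-p_s(\mathbf 1_i)\bigr).
\]
The sum is over all earlier tests. Here $\zeta_s$ is $\phi'/\phi$ after a pass and $-\phi'/(1-\phi)$ after a rejection, evaluated at $\sqrt{t^{(s)}}\,r_s$. Given $\dd$ and the history before test $s$, the coefficient $c_s$ is determined. The variable $\zeta_s$ has conditional mean zero, and its conditional fourth moment is at most
\[
256\bigl(\operatorname{Lip}(\phi^{1/4})^4+\operatorname{Lip}((1-\phi)^{1/4})^4\bigr)\le C .
\]

Divide the run into periods. Period $b$ starts with the first test. For $q>b$, period $q$ starts with the test of row $i$ for level $q$, and is empty if there is no such test. Each period lasts until the next one starts or the run ends. Let $M_q$ be the sum of $c_s\zeta_s$ over period $q$. Up to the end of that period, the tests of row $i$ have total weight at most $2t_q$, and Lemma \ref{lem:energy} gives $\sum t^{(s)}p_s(\mathbf 1_i)^2\le6t_q$. So $\sum c_s^2\le16t_q$ over the period, for every history.

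We use Burkholder's inequality \cite{Bur}: martingale differences $\Delta_s$ satisfy $\E(\sum\Delta_s)^4\le C\,\E(\sum\Delta_s^2)^2$. Given $\dd$ and the history before period $q$, this and the Cauchy--Schwarz inequality yield
\[
\E M_q^4\le C\,\E\Bigl[\sum c_s^2\cdot\sum c_s^2\zeta_s^4\Bigr]\le Ct_q^2 .
\]
The same conditioning determines $X_q$, since $A_q$ concerns the residual and not the outcome of the test. Thus (\ref{past}) gives
\begin{equation}\label{period}
t_\ell^{-2}\,\E[F_\ell(d_i)M_q^41_{T_\ell}]\le CQ^{-(\ell-q)}\,\E X_q\qquad(b\le q<\ell).
\end{equation}
For the first term of $Z$, put $\lambda=t_\ell\sigma_i^2$, so that $\lambda\ge Q^{\ell-b-1}\ge1$. Since $d_i=\mu_i+w_i+\sigma_ig_i$,
\begin{equation}\label{prior}
t_\ell^{-2}\,\E[F_\ell(d_i)g_i^4/\sigma_i^4]\le C(Q+\lambda\kappa_i)/\lambda^2\le CQ^{b+2-\ell}\kappa_i .
\end{equation}

\emph{Step 3: summation over the levels.}
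By convexity, on $T_\ell$ we have $Z^4\le8g_i^4/\sigma_i^4+8\sum_{q=b}^{\ell-1}8^{\ell-q}M_q^4$. Inserting (\ref{period}) and (\ref{prior}) into (\ref{window}), we obtain
\[
\E X_\ell\le CQ^{-1/4}\E Y_{i,\ell}
+CQ^{3/4}\sum_{q=b}^{\ell-1}(8/Q)^{\ell-q}\,\E X_q
+CQ^{7/4}Q^{b+1-\ell}\kappa_i .
\]
The finite sum $\Sigma=\sum_{\ell\ge b}\E X_\ell$ therefore satisfies
\[
\Sigma\le CQ^{-1/4}(\E Y_i+\Sigma)+CQ^2\kappa_i .
\]
For large $Q$, the multiple of $\Sigma$ can be moved to the left side.
\end{proof}

\begin{lemma}\label{lem:decoder}
The constants $Q$ and $C_2$ can be chosen so that the following holds. If $\|\w\|_2\le\epsilon$, then with probability at least $1-\delta$,
\[
|S|\ge n-C_0(m+\bar k/\delta),\qquad \|(\e+\w)_S\|_2\le C_0\,\epsilon/\sqrt\delta .
\]
\end{lemma}
\begin{proof}
Let $W=\sum_jt_{\ell_j}d_j^2$, which has finite mean. Lemma \ref{lem:energy} gives $\sum_st^{(s)}p_s^2\le6W$, and we have $t_L\|\w\|_2^2\le\bar k$. Sum Lemma \ref{lem:one} over $K$, and use $d_j=w_j$ outside $K$. Then
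\[
\E W\le CQ^{-1/4}\,\E W+CQ^2\bar k .
\]
Fix $Q$ so that $CQ^{-1/4}\le\frac12$. Then $\E W\le C_1\bar k$, with $C_1$ independent of $D$. With probability at least $1-\delta$ we have $W\le C_1\bar k/\delta$, which we now assume.

A row $j\notin K$ can be rejected in test $s$ only if
\[
1<t^{(s)}(w_j-p_s)^2\le2t_Lw_j^2+2t^{(s)}p_s^2 .
\]
So there are at most $k+2\bar k+12W$ rejections. This is less than $D$ if we take $C_2=4+12C_1$. The decoder then stops in Step 2, and Lemma \ref{lem:count} bounds $|S|$. Finally, $t_L\|\dd_S\|_2^2\le W$ gives $\|\dd_S\|_2^2\le C_1\epsilon^2/\delta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We first note that candidates can be verified. Any $m+1$ rows of $H$ satisfy a linear relation whose coefficients are all nonzero. If one of these rows is an outlier, the corresponding entries of $\y$ almost surely violate the relation. Hence, almost surely, $\x$ is the only vector that fits $m+1$ observations exactly.

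Split the rows into $R=\lfloor n/(C_3m)\rfloor$ blocks whose sizes differ by at most one. Here $C_3$ is large, and $c$ is small enough that $R\ge1$. At least half of the blocks contribute at most $2cn/R\le4cn'$ to $k_e$, where $n'$ is the size of the block. Call these blocks good.

Run the decoder on every block, with $\bar k=\max(1,4cn')$, $\delta=0.1$ and $C_0\epsilon/\sqrt\delta=\sigma_{\min}/(10n)$. With probability at least $0.9$, all outliers in a given block exceed $\sigma_{\min}/(10n)$ in absolute value. For large $C_3$ and small $c$, Lemma \ref{lem:decoder} therefore shows that a good block returns at least $n'/2\ge m$ rows, none of them an outlier, with probability at least $0.8$. Least squares on these rows gives $\x$, which we then verify. The blocks are independent, so the probability of failure is at most $0.2^{R/2}\le e^{-cn/m}$.
\end{proof}

When the outliers are centered and have a common variance, they may form any fraction of the data.

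\begin{theorem}\label{thm:dense}
Let $0<\alpha\le1$, let $H$ be in general position, and let $\y=H\x+\e$. Suppose that $k\le(1-\alpha)n$ and that the entries of $\e_K$ are i.i.d.\ $N(0,\sigma^2)$. If $n\ge Cm/\alpha^3$, then a polynomial-time algorithm, given $H,\y,\alpha,\sigma$, recovers $\x$ exactly with failure probability at most $\min(0.2,\,e^{-c\alpha^4n/m})$.
\end{theorem}

The proof is given at the end of the next section.

\section{With Outliers and Observation Noise Together}\label{sec:noise}
For an arbitrary matrix, some outputs cannot be recovered in the presence of noise. For example, if only $m$ rows of $H$ are appreciably different from zero, an outlier in one of them looks like a change in $\x$. We show that $O(m+k_e)$ exceptional rows always suffice, and that the decoder identifies them.

\begin{theorem}\label{thm:noise}
Let $H$ be any $n\times m$ matrix. Let $\y$ follow (\ref{model}) and (\ref{outliers}), with $\sigma_i\le\sigma_{\max}$, $\max(1,k_e)\le\bar k$ and $\|\w\|_2\le\epsilon$. Given $H,\y,\sigma_{\max},\bar k$, $\epsilon>0$ and $0<\delta<1$, an algorithm returns a set $S$ and an estimate $\hat\x$ such that, with probability at least $1-\delta$,
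\[
|S|\ge n-C_0(m+\bar k/\delta),\qquad
\|H_S(\hat\x-\x)\|_2\le\|(\e+\w)_S\|_2\le C_0\,\epsilon/\sqrt\delta .
\]
Its running time is polynomial in $n$, $m$ and $\log(2+\bar k\sigma_{\max}^2/\epsilon^2)$.
\end{theorem}
\begin{proof}
Take $S$ from Lemma \ref{lem:decoder}, and let $\hat\x$ minimize $\|\y_S-H_S\x'\|_2$. Then $H_S(\hat\x-\x)$ is an orthogonal projection of $(\e+\w)_S$.
\end{proof}

The error bound involves neither the conditioning of $H$ nor the scale of the outliers. Dividing it by the least singular value of $H_S$, which the user can compute, bounds $\|\hat\x-\x\|_2$.

To handle a majority of outliers, we first thin the data with a Gaussian acceptance rule. The outliers that remain are few and still follow (\ref{outliers}).

\begin{theorem}\label{thm:densenoise}
Let $H$ be any $n\times m$ matrix with $n\ge Cm/\alpha^3$, and let $\e$ be as in Theorem \ref{thm:dense}. Let $\w$ be independent of $\e$, with independent centered entries of variance at most $\nu^2$, where $0<\nu\le c\alpha\sigma$. Given $H,\y,\alpha,\sigma,\nu$, an algorithm returns $S$ and $\hat\x$ such that, with probability at least $0.9$,
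\[
|S|\ge\alpha n/10,\qquad
\|H_S(\hat\x-\x)\|_2\le\|(\e+\w)_S\|_2\le C\nu\sqrt n .
\]
Its running time is polynomial in $n$ and $\log(\sigma/\nu)$.
\end{theorem}
\begin{proof}
Scale so that $\sigma=1$. Let $\tau=c_1\alpha$ for a small constant $c_1$, and assume that $\nu\le\tau/100$. Put each row in a set $A$ independently with probability $\frac12$. For $j\notin A$, let $v_j=a_j^T(H_A^TH_A)^+a_j$ if $a_j$ is in the row space of $H_A$, and $v_j=\infty$ otherwise.

We use a standard exchange argument for leverage scores, as in \cite{CLM}. The leverage of row $j$ within $A\cup\{j\}$ is $v_j/(1+v_j)$, read as $1$ if $v_j=\infty$. The law of $A\cup\{j\}$ given $j\notin A$ is the law of $A$ given $j\in A$. Since the leverages within $A$ sum to at most $m$,
\begin{equation}\label{lev}
\E\sum_{j\notin A}\frac{v_j}{1+v_j}\le m .
\end{equation}

Let $B=\{j\notin A:v_j\le10^{-4}\tau^2\}$, and let $\tilde\x$ be a least squares estimate from the rows in $A$. For $j\in B$, put $q_j=a_j^T(\tilde\x-\x)-w_j$. The entries of $\e+\w$ are independent and centered, with variance at most $2$. Therefore
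\[
\E[q_j^2\mid A]\le2v_j+\nu^2\le3\cdot10^{-4}\tau^2 .
\]
Keep each $j\in B$ independently with probability
\[
\exp\Bigl(-\frac{(y_j-a_j^T\tilde\x)^2}{2\tau^2}\Bigr)=\exp\Bigl(-\frac{(e_j-q_j)^2}{2\tau^2}\Bigr),
\]
and let $B'$ be the set of rows kept.

Given $A$, $\e_A$ and $\w$, an outlier in $B$ is kept with probability at most $\tau$. Any other row of $B$ is dropped with probability at most $q_j^2/(2\tau^2)$. If we also condition on $B'$, the outliers in $B'$ are independent, with laws
\[
N\Bigl(\frac{q_j}{1+\tau^2},\ \frac{\tau^2}{1+\tau^2}\Bigr).
\]
They thus follow (\ref{outliers}), with $k_e\le\sum_{j\in K\cap B'}(1+q_j^2/\tau^2)$. The mean of this sum is at most $2\tau n$.

Fix a set $V$ of $\lceil\alpha n\rceil$ rows outside $K$. If $C$ is large in terms of $c_1$, each of the following fails with probability at most $0.01$:
\begin{enumerate}
\item at least $0.4|V|$ rows of $V$ lie outside $A$;
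\item at most $0.1|V|$ rows lie outside $A\cup B$;
\item at most $0.1|V|$ rows of $V\cap B$ are dropped;
\item the outliers in $B'$ have $k_e\le200\tau n$;
\item $\|\w\|_2\le10\nu\sqrt n$.
\end{enumerate}
The first follows from Chebyshev's inequality. The others follow from Markov's inequality, using (\ref{lev}) for the second.

When all five hold, $|B'|\ge0.2\alpha n$. Apply Theorem \ref{thm:noise} conditionally to the rows in $B'$, with $\sigma_{\max}=\tau$, $\bar k=200\tau n$, $\epsilon=10\nu\sqrt n$ and $\delta=0.01$. It discards at most $C_0(m+2\cdot10^4\tau n)\le0.1\alpha n$ rows, provided that $c_1$ is small and $C$ is large. The total failure probability is at most $0.06$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dense}]
Apply Theorem \ref{thm:densenoise} with $\w=0$ and $\nu=c\alpha\sigma n^{-3/2}$, where $c$ is so small that the error bound is below $\sigma/(10n)$. All outliers exceed this level with probability at least $0.9$. So, with probability at least $0.8$, the set $S$ contains at least $m$ rows and no outlier, and $\hat\x=\x$.

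Now split the rows into $R=\lfloor\alpha^3n/(C_4m)\rfloor\ge1$ nearly equal blocks, with $C_4$ large. Each block has at most $2n/R$ rows. Hence more than $\alpha R/4$ of the blocks have at least a fraction $\alpha/2$ of their rows outside $K$. Run the preceding procedure on each block with $\alpha/2$ in place of $\alpha$, and verify the candidates as in the proof of Theorem \ref{thm:main}. The failure probability is at most $0.2^{\max(1,\alpha R/4)}$.
\end{proof}

\section{Comparison with $\ell_1$ Minimization and Conclusion}\label{sec:compare}
The decoder (\ref{lad}) does not have these guarantees, even for Toeplitz matrices and randomly located outliers. Let $n=Bm$ for an integer $B$. Take as input a train of unit impulses with period $m$, plus an i.i.d.\ dither that is uniform on $[-\frac1{4n},\frac1{4n}]$. Then $H$ is almost surely in general position. Its $j$th column is within $\frac14$, in $\ell_1$ norm, of the indicator of a set $T_j$ of $B$ rows. The sets $T_j$ are disjoint.

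Let each observation independently carry an $N(0,1)$ outlier with probability $\beta\in(0,1)$. Suppose that all rows of some $T_j$ carry positive outliers. Then the derivative of the objective in (\ref{lad}) at $\x$, in the $j$th coordinate direction, is at most $-B+\frac14<0$. So (\ref{lad}) fails with probability at least
\[
1-\exp\bigl(-m(\beta/2)^B\bigr).
\]
This tends to $1$ as $m\to\infty$ when $n\le m\log m/(2\log(2/\beta))$. For the same input and outlier law, Theorem \ref{thm:dense} needs only $n=O(m/(1-\beta)^3)$.

For outliers with random values, then, the correlation structure of the input is no obstacle to efficient identification from a linear number of samples. Our constants are very large and have not been optimized. We do not know whether a constant fraction of such errors can be corrected at every rate $m/n<1$. Nor do we know whether $O(m)$ samples suffice, for every $H$ in general position, when the outlier values are adversarial and only their locations are random.

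\end{document}
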